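# The Circatangent Derivative in Convex Vector Optimization with Nonunique Multipliers and Variable Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the optimal values of a convex vector program in Banach spaces respond to changes in the right-hand side. The values considered minimize some member of a bounded, normalized family of strictly positive operators. At every nonzero right-hand side satisfying Slater's condition, we give an exact formula for their circatangent derivative, with no uniqueness, semicontinuity or differentiability assumption on the multipliers. For operators of finite rank we also characterize tangential regularity. The case of one operator contains a theorem of García and Melguizo Padial. If the upper image has an interior point, the result covers all strictly positive functionals at once. Finally, for a Hilbert objective space and closed upper images, the joint derivative in the weight and the right-hand side is determined by a reciprocity relation for the multipliers, provided that they satisfy a Lipschitz condition.

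**Keywords** Convex vector optimization · Sensitivity analysis · Circatangent derivative · Lagrange multiplier · Reciprocity

**Mathematics Subject Classification (2020)** 90C25 · 90C29 · 90C31 · 49J53

## 1 Introduction

In scalar convex programming, Lagrange multipliers measure the response of the optimal value to the right-hand side. In a vector program the optimal values form a set, so one has to differentiate a set-valued map. This point of view goes back to Tanino [1] and Shi [2].

Balbás and Jiménez Guerra [3] built a duality theory for the $T$-optimal solutions, which minimize the objective composed with a strictly positive operator $T$. Let $\Upsilon(b)$ be the set of $T$-optimal values at the right-hand side $b$, let $\Psi(b)$ be the set of associated dual solutions, and let $\pi$ be the projection onto $\operatorname{Ker}T$. The contingent derivative of $\Upsilon$ was computed in [4]. García and Melguizo Padial [5, Theorem 4.2] then proved that $\Upsilon$ is lower semicontinuous at $b_0$ and tangentially regular at $(b_0,y_0)$, with circatangent derivative

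$$C\Upsilon(b_0,y_0)(u)=-G_0u-\pi\,C\Psi(b_0,G_0)(u)(b_0),\tag{1}$$

where $G_0$ is a dual solution associated with $y_0$. They assume that $\Psi$ is lower semicontinuous, that it is tangentially regular at $(b_0,G_0)$, and that $T\Psi$ is continuously Fréchet differentiable at $b_0$. These assumptions force the multiplier to be unique and the scalarized value to be twice differentiable. Their paper ends by proposing the problem in which $T$ varies.

Formulas of the same type hold for differentiable programs [6, 7]. For convex programs, contingent derivatives are expressed through a Lagrange process in [8]. Clarke epiderivatives are studied in [9], and second-order Dini derivatives, in finite dimensions and under error bounds, in [10]. We know of no exact formula for $C\Upsilon$ that is free of regularity assumptions on the dual solutions.

Theorem 4.1 gives such a formula at every nonzero $b_0$ satisfying Slater's condition, for any bounded family of strictly positive operators with a common right inverse. It rests on two changes to (1). The first is to project before differentiating. If $T$ has finite rank and the multiplier is unique at the single point $b_0$, then

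$$C\Upsilon(b_0,y_0)(u)=-G_0u-C(\pi\Psi)(b_0,\pi G_0)(u)(b_0),\tag{2}$$

and $\Upsilon$ is tangentially regular exactly when $\pi\Psi$ is. The second change handles several multipliers: one takes the least of their values in the given direction, and keeps the directions in which that value is continuous along the graph of $\Upsilon$.

We also take up the problem proposed in [5], for scalar-valued $T$. Theorem 5.1 treats the union of the $T$-optimal values over all such $T$, when the upper image has an interior point. Theorem 5.2 treats $T$ as a second variable. For a Hilbert objective space, closed upper images and multipliers satisfying a Lipschitz condition, it recovers the whole circatangent derivative from ordinary Lagrange multipliers. This is a nonsmooth form of Samuelson's reciprocity relations [11].

Section 2 fixes the setting. Section 3 studies the multipliers and the projected dual map. Section 4 contains the main theorem, its consequences and two examples. Section 5 deals with variable scalarization, and Section 6 states the conclusions and the cases left open.

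## 2 Notation and Preliminaries

As in [5], $X,Y,Z,W$ are real Banach spaces, and the last three are ordered by closed convex cones $Y_+,Z_+,W_+$. The cones $Y_+$ and $W_+$ are pointed, and $Z_+$ and $W_+$ have interior points. Every nonempty subset of $W$ with a lower bound has an infimum. Fix $e\in\operatorname{int}W_+$.

**Lemma 2.1** *The space $W$ has an equivalent norm for which $\|w\|\le r$ if and only if $-re\le w\le re$.*

*Proof* Put $\|w\|_e:=\inf\{r>0:-re\le w\le re\}$. Since $W_+$ is closed and pointed and $e$ is interior, this is a continuous norm with the stated balls. Suppose that $\|w_m-w_n\|_e\le2^{-n}$ for $m\ge n$. Then $w:=\inf_m(w_m+2^{-m}e)$ exists, and $\|w-w_n\|_e\le2^{-n}$. Hence the norm is complete, and the open mapping theorem applies. $\square$

We use this norm from now on. In particular, $W$ is a Dedekind complete vector lattice, and a sequence lying between two null sequences is null. Products carry the sum norm, and $B(x,r)$ is an open ball.

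Let $\Omega\subset X$ be convex, and let $f:\Omega\to Y$ and $g:\Omega\to Z$ be convex maps. We consider

$$\operatorname{Min}f(x)\quad\text{s.t.}\quad x\in\Omega,\ g(x)\le b.\tag{3}$$

The parameter ranges over the open set

$$V:=\{b\ne0:\ b-g(x)\in\operatorname{int}Z_+\text{ for some }x\in\Omega\},$$

which contains every open set of nonzero feasible right-hand sides. The set

$$K:=\{(b,y)\in Z\times Y:\ g(x)\le b,\ f(x)\le y\text{ for some }x\in\Omega\}$$

is convex. Its section $K(b)\subset Y$ is the *upper image* of (3).

An operator $S\in\mathfrak L(Y,W)$ is *strictly positive* if $S(Y_+\setminus\{0\})\subset W_+\setminus\{0\}$.

**Definition 2.1** An *admissible family* is a nonempty, norm-bounded set $\mathcal T$ of strictly positive operators, together with $J\in\mathfrak L(W,Y)$ such that $SJ=I_W$ for every $S\in\mathcal T$.

The setting of [5] is $\mathcal T=\{T\}$, with $J$ the inverse of the restriction of $T$ to a topological complement of its kernel.

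Let $S\in\mathcal T$. A feasible point $x_b$ is *$S$-optimal* if $Sf(x_b)\le Sf(x)$ for all feasible $x$, and $\Upsilon_S(b)$ is the set of the corresponding values $f(x_b)$. For $L\in\mathfrak L(Z,W)$ with $L\ge0$, put

$$\varphi(S,L):=\inf\{Sf(x)+Lg(x):x\in\Omega\}$$

whenever the infimum exists. Given $y\in\Upsilon_S(b)$, the set $M_S(b)$ of *Lagrange $S$-multipliers* consists of those $L\ge0$ with $\varphi(S,L)-Lb=Sy$.

An *$S$-optimal dual solution* is an operator $G\in\mathfrak L(Z,Y)$ that maximizes $\varphi(S,SG)-SGb$ among those for which this expression is defined. It is *associated with* $y$ if $y=J\varphi(S,SG)-Gb$. Let $\Psi_S(b)$ be the set of $S$-optimal dual solutions associated with some element of $\Upsilon_S(b)$. Our primal and dual maps are

$$\Upsilon(b):=\bigcup_{S\in\mathcal T}\Upsilon_S(b),\qquad\Psi(b):=\bigcup_{S\in\mathcal T}\Psi_S(b),\qquad b\in V.$$

We fix $b_0\in V$, $T\in\mathcal T$ and $y_0\in\Upsilon_T(b_0)$, and write

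$$\xi_0:=(b_0,y_0),\quad N:=\operatorname{Ker}T,\quad\pi:=I_Y-JT,\quad A:=\operatorname{Graph}\Upsilon,\quad A_\pi:=\operatorname{Graph}\pi\Upsilon.$$

A pair $\Lambda=(L,S)$ acts by $\Lambda(u,z):=Lu+Sz$. It *supports* $K$ at $\xi\in K$ if

$$\Lambda(\xi'-\xi)\ge0\quad\text{for every }\xi'\in K.\tag{4}$$

**Lemma 2.2** *Let $S\in\mathcal T$. Then $y\in\Upsilon_S(b)$ if and only if $y$ minimizes $S$ on $K(b)$. For such a $y$:*

*(a) $L\in M_S(b)$ if and only if $(L,S)$ supports $K$ at $(b,y)$;*

*(b) $G$ is an $S$-optimal dual solution associated with $y$ if and only if $SG\in M_S(b)$ and $\pi Gb=-\pi y$.*

*Proof* If $y$ minimizes $S$ on $K(b)$ and $f(x)\le y$ with $x$ feasible, strict positivity gives $y=f(x)$. The other implication is clear.

(a) A multiplier satisfies (4) because $L$ and $S$ are monotone. Conversely, (4) at the points $(b+z,y)$, $z\in Z_+$, gives $L\ge0$. At the points $(g(x),f(x))$ it gives $\varphi(S,L)-Lb\ge Sy$. The opposite inequality, weak duality, follows by evaluating at an optimal solution.

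(b) For necessity, apply $S$ and $\pi$ to $y=J\varphi(S,SG)-Gb$. For sufficiency, $G$ is dual optimal by weak duality. The vector $y-J\varphi(S,SG)+Gb$ is annihilated by $\pi$ and by $S$, so it is zero, because $\operatorname{Ker}\pi=J(W)$ and $SJ=I_W$. $\square$

We recall some notions from [12]. Let $Q$ be a subset of a normed space and $x\in Q$. The *contingent cone* $T_Q(x)$ consists of the vectors $d$ such that $x+h_nd_n\in Q$ for some $h_n\to0^+$ and $d_n\to d$. The *circatangent cone* $C_Q(x)$ consists of the $d$ such that, for all $h_n\to0^+$ and $Q\ni x_n\to x$, there are $d_n\to d$ with $x_n+h_nd_n\in Q$. It is a convex subcone of $T_Q(x)$, and the two coincide when $Q$ is convex.

For a set-valued map $\Sigma$, these cones to its graph are the graphs of the derivatives $D\Sigma$ and $C\Sigma$. The map is *tangentially regular* at a point if the two derivatives agree there. It is *lower semicontinuous* at $b_0$ if, whenever $\operatorname{Dom}\Sigma\ni b_n\to b_0$, every element of $\Sigma(b_0)$ is a limit of elements of $\Sigma(b_n)$.

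## 3 Stable Directions and the Projected Dual Map

This section provides the two ingredients of the main formula. The map $\rho(y):=\sup_{S\in\mathcal T}Sy$ is well defined, sublinear and bounded on bounded sets, and $\rho(y+Jw)=\rho(y)+w$. For $\xi\in A$, define the *multiplier set*

$$\mathcal M(\xi):=\{(L,S)\in\mathfrak L(Z\times Y,W):\ S\le\rho\text{ on }Y,\ (L,S)\text{ supports }K\text{ at }\xi\}.$$

Every $\Lambda\in\mathcal M(\xi)$ satisfies $\Lambda(0,Jw)=w$. If $\mathcal T=\{T\}$, then $\mathcal M(b,y)=M_T(b)\times\{T\}$.

By Slater's condition, there are an open ball $U\subset V$ centred at $b_0$ and $y_1\in Y$ with $U\times\{y_1\}\subset K$. We use the reference point scalarization

$$\theta(b,y):=\inf\{\rho(y'-y):y'\in K(b)\},\qquad(b,y)\in U\times Y,$$

in the spirit of [13]. Part (c) below is a form of Valadier's max formula [14].

**Lemma 3.1** *(a) The map $\theta$ is well defined, convex and locally Lipschitz. On its domain, $\theta\le0$ on $K$, $\theta=0$ on $A$, and $\theta(b,y+Jw)=\theta(b,y)-w$.*

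*(b) The map $(b,y)\mapsto(b,\pi y)$ is a homeomorphism between the parts of $A$ and $A_\pi$ lying over $U$.*

*(c) Let $\xi\in A\cap(U\times Y)$. Every $\Lambda\in\mathcal M(\xi)$ satisfies $\theta(\xi')\ge-\Lambda(\xi'-\xi)$ on $U\times Y$. For every $d\in Z\times Y$, the set $\{\Lambda d:\Lambda\in\mathcal M(\xi)\}$ has a least element $m(\xi;d)$, and*

$$-m(\xi;d)=\inf_{t>0}\frac{\theta(\xi+td)}t,\tag{5}$$

*where $t$ is small. Every norm cluster point of this quotient as $t\to0^+$ equals $-m(\xi;d)$. The sets $\mathcal M(\xi)$ are uniformly bounded for $\xi$ near $\xi_0$.*

*Proof* (a) Let $b\in U$ and $y'\in K(b)$. Since $(2b_0-b,y_1)\in K$, we have $(y'+y_1)/2\in K(b_0)$, and so $Ty'\ge T(2y_0-y_1)$. Thus the infimum exists, and

$$T(2y_0-y_1-y)\le\theta(b,y)\le\rho(y_1-y).$$

Convexity follows from that of $K$ and $\rho$. Suppose that $\|\theta\|\le c$ on a ball of radius $2r$, and let $\xi\ne\xi'$ lie in the concentric ball of radius $r$. Extending the segment from $\xi$ to $\xi'$ by the length $r$ and using convexity gives $\theta(\xi')-\theta(\xi)\le(2c/r)\|\xi'-\xi\|e$. By symmetry, $\theta$ is Lipschitz on the smaller ball.

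Taking $y'=y$ shows that $\theta\le0$ on $K$. If $y\in\Upsilon_S(b)$, then $\rho(y'-y)\ge S(y'-y)\ge0$ on $K(b)$, so $\theta(b,y)=0$. The translation rule comes from that of $\rho$.

(b) By (a), the inverse is $(b,p)\mapsto(b,p+J\theta(b,p))$.

(c) Write $\xi=(b,y)$ and $\xi'=(b',y')$. If $(L,S)\in\mathcal M(\xi)$ and $y''\in K(b')$, then

$$\rho(y''-y')\ge S(y''-y')\ge-L(b'-b)-S(y'-y).$$

This proves the first inequality, which bounds $\|\Lambda\|$ by a local Lipschitz constant of $\theta$.

The quotient in (5) is bounded and nondecreasing in $t$. Its infimum $p(d)$ is sublinear in $d$ and bounded on the unit ball, and $-\Lambda\le p$ for every $\Lambda\in\mathcal M(\xi)$. As $W_+$ is closed, a cluster point of the quotient is a lower bound for it and dominates $p(d)$. Hence it equals $p(d)$.

The Hahn–Banach–Kantorovich theorem [15] states that a linear map from a subspace into $W$, dominated by a sublinear map, has a dominated linear extension. Applied on $\mathbb Rd$, it gives a linear, necessarily continuous, $\Lambda=(L,S)$ with $-\Lambda\le p$ and $-\Lambda d=p(d)$. For $\xi'\in K$ we have $p(\xi'-\xi)\le0$, so $\Lambda$ supports $K$ at $\xi$. Moreover, $\theta(b,y-tz)\le t\rho(z)$, whence $Sz\le p(0,-z)\le\rho(z)$. Therefore $\Lambda\in\mathcal M(\xi)$. $\square$

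**Definition 3.1** A direction $d\in Z\times Y$ is *stable* if $m(\xi;d)\to m(\xi_0;d)$ as $\xi\to\xi_0$ within $A$.

For $\mathcal T=\{T\}$ and $d=(u,z)$, this means that the shadow price $\min\{Lu:L\in M_T(b)\}$ is continuous at $\xi_0$ along $A$.

**Lemma 3.2** *(a) If $\dim W<\infty$ and all elements of $\mathcal M(\xi_0)$ agree at $d$, then $d$ is stable.*

*(b) Let $d$ be stable. Suppose that $A\ni\xi_n=\xi_0-t_nd+(0,z_n)\to\xi_0$, where $t_n>0$ and all members of $\mathcal T$ agree at $z_n$. Then all elements of $\mathcal M(\xi_0)$ agree at $d$.*

*Proof* (a) Let $A\ni\xi_n\to\xi_0$ and $\Lambda_n\in\mathcal M(\xi_n)$. Bounded subsets of $\mathfrak L(Z\times Y,W)$ are relatively compact for pointwise convergence. Since $\Lambda_n(\xi_n-\xi_0)\to0$, every cluster point of $(\Lambda_n)$ belongs to $\mathcal M(\xi_0)$. Hence $\Lambda_nd\to m(\xi_0;d)$.

(b) Since $\rho(-z_n)=-\rho(z_n)$, all operators $S\le\rho$ agree at $z_n$. For $\Lambda\in\mathcal M(\xi_0)$ and $\Lambda_n\in\mathcal M(\xi_n)$, inequality (4) gives

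$$0\le(\Lambda-\Lambda_n)(\xi_n-\xi_0)=t_n(\Lambda_n-\Lambda)d.$$

Thus $m(\xi_0;d)\le\Lambda d\le m(\xi_n;d)\to m(\xi_0;d)$. $\square$

We turn to the dual map. Let $b\in V$ and $y\in\Upsilon_S(b)$. Lemma 3.1, applied to the family $\{S\}$ at $(b,y)$, shows that $M_S(b)\ne\emptyset$. Take $L\in M_S(b)$ and any $H\in\mathfrak L(Z,N)$ with $Hb=-\pi y$; such an $H$ exists because $b\neq0$. Then $G:=H+J(L-SH)$ satisfies $SG=L$ and $\pi G=H$. By Lemma 2.2,

$$\pi\Psi(b)=\{H\in\mathfrak L(Z,N):-Hb\in\pi\Upsilon(b)\}.\tag{6}$$

Fix any $T$-optimal dual solution $G_0$ associated with $y_0$, and put

$$\Delta_C(u):=-\pi G_0u-C(\pi\Psi)(b_0,\pi G_0)(u)(b_0).$$

The last argument indicates evaluation of a set of operators at $b_0$. Define $\Delta_D$ in the same way with the contingent derivative.

**Proposition 3.1** *The graphs of $\Delta_C$ and $\Delta_D$ are $C_{A_\pi}(b_0,\pi y_0)$ and $T_{A_\pi}(b_0,\pi y_0)$, respectively. They coincide if and only if $\pi\Psi$ is tangentially regular at $(b_0,\pi G_0)$. Moreover, $\pi\Psi$ is lower semicontinuous at $b_0$ if and only if $\pi\Upsilon$ is.*

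*Proof* Choose $z^*\in Z^*$ with $z^*(b_0)=1$. Put $Z_0:=\operatorname{Ker}z^*$ and, as in [5], $\beta_b:=z^*/z^*(b)$. Over the open set $\{z^*(b)\ne0\}$, the map

$$\Theta(b,H):=(b,-Hb,H|_{Z_0})\in Z\times N\times\mathfrak L(Z_0,N)$$

is a $C^1$ diffeomorphism. Its inverse sends $(b,p,R)$ to $(b,H)$, where

$$Hz=R(z-\beta_b(z)b)-\beta_b(z)p.$$

By (6), $\Theta$ carries the graph of $\pi\Psi$ onto $A_\pi\times\mathfrak L(Z_0,N)$ over that open set. As it preserves $b$, the assertion on semicontinuity follows.

Both $\Theta$ and its inverse are strictly differentiable. Therefore the derivative

$$(u,\dot H)\mapsto(u,\,-\pi G_0u-\dot Hb_0,\,\dot H|_{Z_0})$$

maps each of the two cones to $\operatorname{Graph}\pi\Psi$ onto the product of the corresponding cone to $A_\pi$ with $\mathfrak L(Z_0,N)$. This proves the other assertions. $\square$

## 4 Sensitivity Analysis

We can now state the main result.

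**Theorem 4.1** *Let $\mathcal T$ be an admissible family, $T\in\mathcal T$, $b_0\in V$ and $y_0\in\Upsilon_T(b_0)$. Let $G_0$ be a $T$-optimal dual solution associated with $y_0$.*

*(i) For every $u\in Z$,*

$$C\Upsilon(b_0,y_0)(u)=\big\{\,q-Jm(\xi_0;(u,q))\ :\ q\in\Delta_C(u),\ (u,q)\text{ stable}\,\big\}.\tag{7}$$

*(ii) If $\pi\Psi$ is tangentially regular at $(b_0,\pi G_0)$ and every element of $\operatorname{Graph}\Delta_D$ is stable, then $\Upsilon$ is tangentially regular at $(b_0,y_0)$. The converse holds if $\dim W<\infty$, and also if all directions are stable.*

*(iii) $\Upsilon$ is lower semicontinuous at $b_0$ if and only if $\pi\Psi$ is.*

*Proof* Part (iii) follows from Lemma 3.1(b) and Proposition 3.1.

For the rest, we omit the base points of the cones and write $d=(u,\dot y)$ and $q=\pi\dot y$. We have $m(\xi;d)=m(\xi;(u,q))+T\dot y$. Hence $d$ is stable exactly when $(u,q)$ is, and

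$$m(\xi_0;d)=0\iff\dot y=q-Jm(\xi_0;(u,q)).\tag{8}$$

Consequently, $d\mapsto(u,q)$ is a bijection from

$$\Gamma:=\{d:\ (u,q)\in T_{A_\pi},\ m(\xi_0;d)=0\}$$

onto $T_{A_\pi}$.

*Step 1: $T_A\subset\Gamma$.* Let $\xi_0+h_nd_n\in A$ with $h_n\to0^+$ and $d_n\to d$. Projecting gives $(u,q)\in T_{A_\pi}$. Since $\theta$ is locally Lipschitz and vanishes on $A$, we have $\theta(\xi_0+h_nd)/h_n\to0$. Lemma 3.1(c) yields $m(\xi_0;d)=0$.

*Step 2: if $d\in C_A$, then $(u,q)\in C_{A_\pi}$ and $d$ is stable.* By Lemma 3.1(b), a sequence in $A_\pi$ tending to $(b_0,\pi y_0)$ lifts to a sequence in $A$ tending to $\xi_0$. Applying the definition of $C_A$ and projecting gives the first claim.

As in Step 1, $\theta(\xi+hd)/h\to0$ when $A\ni\xi\to\xi_0$ and $h\to0^+$. Given $\varepsilon>0$, this quotient thus lies between $-\varepsilon e$ and $\varepsilon e$ for all $\xi\in A$ near $\xi_0$ and all small $h$. By (5), $\|m(\xi;d)\|\le\varepsilon$ for these $\xi$.

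*Step 3: lifting difference quotients.* Let $m(\xi_0;d)=0$. Suppose that $h_n\to0^+$, that $\xi_n=(b_n,y_n)$ and $\xi_n'=(b_n',y_n')$ lie in $A$, that $\xi_n\to\xi_0$, and that

$$(u_n,q_n):=h_n^{-1}\big(b_n'-b_n,\ \pi(y_n'-y_n)\big)\to(u,q).$$

We claim that $(\xi_n'-\xi_n)/h_n\to d$ in two cases: when $d$ is stable, and when $\dim W<\infty$ and $\xi_n=\xi_0$ for all $n$.

Lemma 3.1(b) gives $\xi_n'\to\xi_0$. Put $d_n:=(u_n,q_n+JT\dot y)$, so that $d_n\to d$ and

$$\xi_n'-\xi_n=h_n\big(d_n+(0,Jw_n)\big)$$

for some $w_n\in W$. We must show that $w_n\to0$.

In the first case, choose $\Lambda_n\in\mathcal M(\xi_n)$ and $\Lambda_n'\in\mathcal M(\xi_n')$ with $\Lambda_nd=m(\xi_n;d)$ and $\Lambda_n'd=m(\xi_n';d)$. By (4), $\Lambda_n(\xi_n'-\xi_n)\ge0\ge\Lambda_n'(\xi_n'-\xi_n)$, that is,

$$-\Lambda_nd_n\le w_n\le-\Lambda_n'd_n.$$

Both bounds tend to zero, because $d$ is stable and the multipliers are bounded.

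In the second case, $\theta(\xi_n')=0$ gives $w_n=\theta(\xi_0+h_nd_n)/h_n$. This sequence is bounded, and by Lemma 3.1 its only cluster point is $0$. The claim follows.

*Step 4: conclusion.* Steps 1 and 2 and the first case of Step 3 show that

$$C_A=\{d\in\Gamma:\ (u,q)\in C_{A_\pi},\ d\text{ stable}\}.$$

With (8) and Proposition 3.1, this is (7). It also shows that the two conditions in (ii) together are equivalent to $C_A=\Gamma$. Since $C_A\subset T_A\subset\Gamma$, they imply tangential regularity. If $\dim W<\infty$ or all directions are stable, Step 3 with $\xi_n=\xi_0$ gives $T_A=\Gamma$, which proves the converse. $\square$

**Corollary 4.1** *Suppose that $\mathcal M(\xi_0)$ is a singleton and that all directions are stable; the second condition follows from the first if $\dim W<\infty$. Then (2) holds for every $u\in Z$, and $\Upsilon$ is tangentially regular at $\xi_0$ if and only if $\pi\Psi$ is tangentially regular at $(b_0,\pi G_0)$.*

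*For $\mathcal T=\{T\}$, both hypotheses are necessary for $\operatorname{Dom}C\Upsilon(\xi_0)=Z$.*

*Proof* The multiplier must be $(TG_0,T)$, so $m(\xi_0;(u,q))=TG_0u$ for $q\in N$. Since $\pi G_0+JTG_0=G_0$, the first part follows from Theorem 4.1 and Lemma 3.2(a).

Now let $\mathcal T=\{T\}$ and suppose that the domain is $Z$. Stability depends only on $u$, so (7) shows that all directions are stable. Given $u$, choose $d_\pm=(\pm u,\dot y_\pm)\in C_A$. By convexity, $d_++d_-\in C_A$. As $m(\xi_0;\cdot)$ vanishes on $C_A$,

$$\min_{L\in M_T(b_0)}Lu=-T\dot y_+=T\dot y_-=\max_{L\in M_T(b_0)}Lu.$$

Hence the multiplier is unique. $\square$

**Remark 4.1** Let $\mathcal T=\{T\}$ and $v(b):=\inf T(K(b))$. If $W=\mathbb R$, then $M_T(b)=-\partial v(b)$. By Mazur's theorem, a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a residual set. So, for separable $Z$, formula (2) holds at all $T$-optimal values for a residual set of $b_0\in V$.

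We next recover (1), under a directional compactness condition of the kind used by Penot [16].

**Corollary 4.2** *Let $\mathcal T=\{T\}$, and let $\Psi$ be tangentially regular at $(b_0,G_0)$. Suppose that $(L_n-TG_0)/h_n$ has a convergent subsequence whenever $h_n\to0^+$, $(u_n)$ converges and $L_n\in T\Psi(b_0+h_nu_n)$. Then $\Upsilon$ is tangentially regular at $\xi_0$, and (1) holds.*

*Proof* By Lemma 2.2, on $\operatorname{Dom}\Upsilon$ we have $T\Psi=M_T$ and $\Psi=\pi\Psi+JM_T$. Let $b_n\to b_0$ and $L_n\in T\Psi(b_n)$. The hypothesis, applied to subsequences with $h_n:=\|b_n-b_0\|^{1/2}+1/n$, gives $L_n\to TG_0$. Thus Corollary 4.1 applies.

A sequence $(b_n,H_n)\to(b_0,\pi G_0)$ in $\operatorname{Graph}\pi\Psi$ lifts to $(b_n,H_n+JL_n)\to(b_0,G_0)$ in $\operatorname{Graph}\Psi$. This gives $\pi C\Psi\subset C(\pi\Psi)$. The same lifting and the compactness hypothesis give $D(\pi\Psi)\subset\pi D\Psi$. Therefore

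$$D(\pi\Psi)\subset\pi D\Psi=\pi C\Psi\subset C(\pi\Psi)\subset D(\pi\Psi).$$

So $\pi\Psi$ is tangentially regular, and (2) becomes (1). $\square$

**Remark 4.2** The compactness hypothesis holds if $T\Psi$ is Fréchet differentiable at $b_0$. Lower semicontinuity passes from $\Psi$ to $\pi\Psi$. Hence Corollary 4.2 and Theorem 4.1(iii) contain Theorem 4.2 of [5].

By (6), the map $\pi\Psi$ carries the same information as $\pi\Upsilon$. It is therefore useful to know when its derivative can be eliminated. One such case is that of weak sharp minima [17].

**Corollary 4.3** *Let $\mathcal T=\{T\}$ and $\dim W<\infty$. Suppose that, for some $\kappa>0$,*

$$\operatorname{dist}(y,\Upsilon(b))\le\kappa\|Ty-v(b)\|\quad\text{for all }(b,y)\in K\text{ near }\xi_0.\tag{9}$$

*Then*

$$C\Upsilon(\xi_0)(u)=\{\dot y:\ (u,\dot y)\in T_K(\xi_0),\ \ T\dot y+Lu=0\text{ for all }L\in M_T(b_0)\}.\tag{10}$$

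*If $M_T(b_0)$ is a singleton, then $\Upsilon$ is tangentially regular at $\xi_0$.*

*Proof* Here $\theta(b,y)=v(b)-Ty$. Let $d=(u,\dot y)$ satisfy the conditions on the right of (10), and take $A\ni\xi_n\to\xi_0$ and $h_n\to0^+$. As $K$ is convex, there are $d_n\to d$ with $\xi_n+h_nd_n\in K$. By Lemma 3.2(a), there are $\Lambda_n\in\mathcal M(\xi_n)$ with $\Lambda_nd\to0$. Lemma 3.1 gives

$$-h_n\Lambda_nd_n\le\theta(\xi_n+h_nd_n)\le0.$$

By (9), $\operatorname{dist}(\xi_n+h_nd_n,A)=o(h_n)$, so $d\in C_A$.

Conversely, let $d\in C_A$. Then $d\in T_K(\xi_0)$, $d$ is stable, and $m(\xi_0;d)=0$. For small $s>0$, the segment from $\xi_0$ to $(b_0-su,y_1)$ lies in $K$. Applying (9) along it produces points $(b_0-t_nu,y_n)\in A$ tending to $\xi_0$, with $t_n>0$. Lemma 3.2(b) now shows that every multiplier vanishes at $d$.

If the multiplier is unique, Step 1 of the proof of Theorem 4.1 shows that every $d\in T_A$ satisfies the conditions in (10). $\square$

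Hoffman's error bound for linear inequality systems, whose constant does not depend on the right-hand side [18], gives (9) for every finite-dimensional linear program with polyhedral $\Omega,Y_+,Z_+$ and $W=\mathbb R$.

In the following examples, $X=Y=\mathbb R^2$ and $Z=W=\mathbb R$ have their usual orders. We take $\mathcal T=\{T\}$ with $T=(1,1)$, $a=(\frac12,\frac12)$, $k=(1,-1)$, $Jw=wa$ and $g(s,p)=s$. In the first example, (2) holds along a whole interval on which (1) fails.

**Example 4.1** Let $Q\subset[0,3]$ be a measurable set such that both $Q$ and its complement meet every subinterval in positive measure. Take $\omega$ with $\omega'(s)=-7+\int_0^s(1+\mathbf 1_Q)$, so that $\omega$ is convex and strictly decreasing. Put $\Omega=\{(s,p):|p|\le s\le3\}$ and $f(s,p)=\omega(s)a+pk$. For $0<b<3$,

$$\Upsilon(b)=\omega(b)a+[-b,b]k,\qquad\Psi(b)=-\omega'(b)a+[-1,1]k.$$

The multiplier is unique, and $\pi\Psi$ is constant with a convex value. By Corollary 4.1, $\Upsilon$ is tangentially regular at every point over $(0,3)$. At $y_0=\omega(b_0)a+b_0k$, formula (2) gives

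$$C\Upsilon(b_0,y_0)(u)=u(\omega'(b_0)a+k)-\mathbb R_+k.$$

On the other hand, $\omega'$ is Lipschitz, and its derivative takes both values $1$ and $2$ in every interval. Hence $C\Psi(b_0,G_0)(u)=\emptyset$ for all $u\ne0$ and all $b_0\in(0,3)$.

The second example shows that stability depends on $y_0$ and cannot be removed from (7).

**Example 4.2** Let $\Omega=\mathbb R\times[0,1]$, $b_0=1$, and

$$f(s,p)=\Big(\frac{(1-s)_+^2}{2-p}+(1-s)_+-s\Big)a+pk.$$

Then $\pi\Upsilon(b)=\{0\}$ for $b<1$ and $\pi\Upsilon(b)=[0,1]k$ for $b\ge1$. The set $M_T(b)$ is $\{3-b\}$, $[1,2]$ or $\{1\}$ according as $b<1$, $b=1$ or $b>1$. In particular, $\Upsilon$ is not lower semicontinuous at $b_0$.

At $y_0=-a+k/2$, nearby points of $A$ have $b\ge1$, and the stable directions are those with $u\ge0$. Theorem 4.1 gives tangential regularity and $C\Upsilon(\xi_0)(u)=-ua+\mathbb Rk$ for $u\ge0$.

At $y_0=-a$, only the directions with $u=0$ are stable. Thus $C\Upsilon(\xi_0)(u)=\emptyset$ for $u>0$, although $\Delta_C(u)=\{0\}$.

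## 5 Sensitivity Analysis with Variable Scalarization

From now on $W=\mathbb R$. We first consider

$$\mathcal P(b):=\bigcup\{\Upsilon_\lambda(b):\ \lambda\in Y^*\setminus\{0\}\text{ strictly positive}\}.$$

The interiority assumption below always holds if $Y_+$ has interior points. The extra assumption in (ii) is a local version of Tanino's normal efficiency [1].

**Theorem 5.1** *Let $b_0\in V$, $y_0\in\mathcal P(b_0)$ and $\operatorname{int}K(b_0)\ne\emptyset$.*

*(i) There are $a\in Y$ and an admissible family with $Jw=wa$ such that $A$ and $\operatorname{Graph}\mathcal P$ coincide near $\xi_0$. For $\xi\in A$ near $\xi_0$, the set $\mathcal M(\xi)$ consists of all pairs $(L,\lambda)$ that support $K$ at $\xi$ and satisfy $\lambda(a)=1$. Consequently, (7) gives $C\mathcal P(\xi_0)$, and the conditions of Theorem 4.1(ii) characterize the tangential regularity of $\mathcal P$ at $\xi_0$.*

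*(ii) Suppose also that $K$ is closed, and that $\lambda$ is strictly positive for every nonzero pair $(L,\lambda)$ supporting $K$ at a point near $\xi_0$. Then*

$$C\mathcal P(\xi_0)(u)=\{\dot y:\ \lambda(\dot y)+Lu=0\text{ for all }(L,\lambda)\in\mathcal M(\xi_0)\},$$

*and $\mathcal P$ is tangentially regular at $\xi_0$ if and only if $\mathcal M(\xi_0)$ is a singleton.*

*Proof* (i) Take $y_2\in\operatorname{int}K(b_0)$ and put $a:=(y_1+y_2)/2-y_0$. Averaging $U\times\{y_1\}$ with $\{b_0\}\times K(b_0)$ shows that $B(\xi_0+(0,a),2\delta)\subset K$ for some $\delta>0$. Hence every pair supporting $K$ at a point of $B(\xi_0,\delta)$ satisfies

$$\lambda(a)\ge\delta\|(L,\lambda)\|.\tag{11}$$

Let $\mathcal T$ consist of the strictly positive $\lambda$ with $\lambda(a)=1$ and $\|\lambda\|\le1/\delta$. Multipliers exist at every point of $\operatorname{Graph}\mathcal P$. So, by (11), the functional defining such a point near $\xi_0$ can be rescaled into $\mathcal T$. This proves that the graphs coincide locally, and provides $T\in\mathcal T$ with $y_0\in\Upsilon_T(b_0)$.

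Let $(L,\lambda)$ support $K$ at $\xi\in A$ near $\xi_0$, with $\lambda(a)=1$. Then $\lambda\ge0$ on $Y_+$ and $\|\lambda\|\le1/\delta$, so $(1-t)\lambda+tT\in\mathcal T$ for $0<t\le1$. Letting $t\to0$ gives $\lambda\le\rho$, and thus $(L,\lambda)\in\mathcal M(\xi)$. The reverse inclusion holds by definition.

(ii) For $(b,p)\in Z\times N$ near $(b_0,\pi y_0)$, put $\eta:=(b,p+JTy_0)$. The set $\{w:\eta+(0,wa)\in K\}$ is closed and bounded below by $\theta(\eta)$. By convexity, it contains every $t\in(0,1]$ with $\|\eta-\xi_0\|<2t\delta$. Its least element $w$ therefore exists and tends to $0$ as $\eta\to\xi_0$.

The point $\eta+(0,wa)$ lies on the boundary of $K$, which has interior points, so a nonzero pair supports $K$ there. By hypothesis and Lemma 2.2, the point belongs to $A$. Thus $A_\pi$ is a neighbourhood of $(b_0,\pi y_0)$, and $\Delta_C(u)=\Delta_D(u)=N$ for all $u$.

For any $d$, it follows that there are points $\xi_0-t_nd+(0,w_na)\in A$ tending to $\xi_0$, with $t_n>0$. By Lemma 3.2, $d$ is stable if and only if all elements of $\mathcal M(\xi_0)$ agree at $d$. Both assertions now follow from Theorem 4.1. $\square$

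**Remark 5.1** A set and its closure have the same contingent and circatangent cones. Hence the conclusions on derivatives and regularity also hold for the map of all efficient values, whenever $\operatorname{Graph}\mathcal P$ is dense in its graph near $\xi_0$.

We now regard the weight as a variable. Let $Y$ be a Hilbert space, identified with its dual, and put

$$\widetilde\Upsilon(\lambda,b):=\operatorname{argmin}\{\langle\lambda,y\rangle:y\in K(b)\},\qquad\lambda\in Y,\ b\in V.$$

For strictly positive $\lambda$ this is $\Upsilon_\lambda(b)$. For any $\lambda$ and $y\in\widetilde\Upsilon(\lambda,b)$, let $M_\lambda(b)$ be the set of $L\in Z^*$ such that $(L,\lambda)$ supports $K$ at $(b,y)$. This set does not depend on $y$. Put

$$\mu(\lambda,b;u):=\inf\{Lu:L\in M_\lambda(b)\}.$$

Fix $\zeta_0=(\lambda_0,b_0,y_0)\in\operatorname{Graph}\widetilde\Upsilon$. In the next definition, $(\lambda,b,y)$ and $(\lambda',b,y')$ are points of this graph with the same right-hand side.

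**Definition 5.1** A triple $(\sigma,u,\dot y)\in Y\times Z\times Y$ satisfies the *reciprocity relation* if, as both points tend to $\zeta_0$,

$$\mu(\lambda,b;u)-\mu(\lambda',b;u)+\langle\lambda-\lambda',\dot y\rangle-\langle\sigma,y-y'\rangle=o\big(\|\lambda-\lambda'\|+\|y-y'\|\big).\tag{12}$$

The multipliers have *property $\mathcal L$* if there is $\ell$ such that, for all such points near $\zeta_0$ and all $u\in Z$,

$$|\mu(\lambda,b;u)-\mu(\lambda',b;u)|\le\ell\|u\|\big(\|\lambda-\lambda'\|+\|y-y'\|\big).$$

Property $\mathcal L$ bounds the Hausdorff distance between $M_\lambda(b)$ and $M_{\lambda'}(b)$. It requires neither uniqueness of the multipliers nor their continuity in $b$.

**Theorem 5.2** *Let $Y$ be a Hilbert space, let $\zeta_0\in\operatorname{Graph}\widetilde\Upsilon$ with $b_0\in V$, and let $K(b)$ be closed for all $b$ near $b_0$.*

*(i) If $(\sigma,u,\dot y)$ satisfies (12), then $\dot y\in C\widetilde\Upsilon(\zeta_0)(\sigma,u)$.*

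*(ii) Under property $\mathcal L$, for every $(\sigma,u)\in Y\times Z$,*

$$C\widetilde\Upsilon(\zeta_0)(\sigma,u)=\{\dot y:\ (\sigma,u,\dot y)\text{ satisfies (12)}\}.$$

*(iii) Suppose that $\dim Z<\infty$ and that for each $u\in Z$ there is $\sigma$ with $C\widetilde\Upsilon(\zeta_0)(\sigma,u)\ne\emptyset$. Then property $\mathcal L$ holds.*

The proof uses Minty's parametrization, which Rockafellar [19] applied to circatangent cones of subdifferential graphs. Related finite-dimensional results on strict derivatives are in [20, 21]. Here the parametrization is applied only in $Y$, so the multiplier is not a coordinate of the graph being differentiated.

*Proof* Shrink $U$ so that $K(b)$ is closed for $b\in U$.

*Step 1: a change of variables.* For $(z,b)\in Y\times U$, let $P(z,b)$ be the metric projection of $z$ onto $K(b)$. Put

$$F(z,b):=P(z,b)-z,\qquad E(z,b):=\tfrac12\operatorname{dist}(z,K(b))^2.$$

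The maps $P$ and $F$ are nonexpansive in $z$, and $\nabla_zE=-F$. Moreover, $y\in\widetilde\Upsilon(\lambda,b)$ if and only if $\lambda=F(y-\lambda,b)$. Thus the linear isomorphism $(\lambda,b,y)\mapsto(y-\lambda,b,\lambda)$ carries $\operatorname{Graph}\widetilde\Upsilon$ onto $\operatorname{Graph}F$ over $U$. With $z_0:=y_0-\lambda_0$ and $\dot z:=\dot y-\sigma$, we get

$$\dot y\in C\widetilde\Upsilon(\zeta_0)(\sigma,u)\iff(\dot z,u,\sigma)\in C_{\operatorname{Graph}F}(z_0,b_0,\lambda_0).\tag{13}$$

For two points with the same $b$,

$$\|z-z'\|\le\|\lambda-\lambda'\|+\|y-y'\|\le2\|z-z'\|.\tag{14}$$

The formula for $E$ defines a convex function $Y\times Z\to[0,\infty]$. On $Y\times U$ it is bounded by $\frac12\|z-y_1\|^2$, so it is locally Lipschitz there. Let $c$ be a Lipschitz constant near $(z_0,b_0)$. The function $E(\cdot,b)-E(\cdot,b')$ has a $2$-Lipschitz gradient. Taylor's inequality therefore gives, near $(z_0,b_0)$ and for all small $t>0$,

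$$\|F(z,b)-F(z,b')\|\le t+2c\|b-b'\|/t.$$

Hence $F$ is continuous near $(z_0,b_0)$.

*Step 2: the subdifferential of $E$.* Let $\lambda=F(z,b)$ and $y=z+\lambda$. Every subgradient of $E$ at $(z,b)$ has first component $-\lambda$. The pair $(-\lambda,-L)$ is a subgradient if and only if

$$\tfrac12\|y'-z'\|^2+\langle\lambda,z'-z\rangle+L(b'-b)\ge\tfrac12\|\lambda\|^2$$

for all $z'\in Y$ and $(b',y')\in K$. The left side is least at $z'=y'-\lambda$, where the inequality becomes (4). Therefore $\partial E(z,b)=\{-\lambda\}\times(-M_\lambda(b))$.

Fix $(\sigma,u,\dot y)$ and, with the same $\lambda$ and $y$, define

$$R(z,b):=\mu(\lambda,b;u)+\langle\lambda,\dot y\rangle-\langle\sigma,y\rangle.$$

The directional derivative of a continuous convex function is the support function of its subdifferential. Hence

$$E'((z,b);(\dot z,u))=-R(z,b)-\langle\sigma,z\rangle.$$

*Step 3: exchanging the two variations.* Integrating the last identity along a segment in $Y\times U$ gives

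$$\begin{aligned}R_h(z,b)&:=\frac1h\int_0^hR(z+t\dot z,b+tu)\,dt\\&=-\frac{E(z+h\dot z,b+hu)-E(z,b)}h-\langle\sigma,z\rangle-\frac h2\langle\sigma,\dot z\rangle.\end{aligned}$$

Thus $R_h\to R$ pointwise as $h\to0^+$, and

$$\nabla_zR_h(z,b)=\frac{F(z+h\dot z,b+hu)-F(z,b)}h-\sigma.$$

Let $\mathcal B_r:=B(z_0,r)\times B(b_0,r)\subset Y\times U$ and $\varepsilon\ge0$. We claim that the following are equivalent:

(α) $R(\cdot,b)$ is $\varepsilon$-Lipschitz on $B(z_0,r)$ for every $b\in B(b_0,r)$;

(β) $\|F(z+h\dot z,b+hu)-F(z,b)-h\sigma\|\le\varepsilon h$ whenever $h>0$ and both arguments of $F$ lie in $\mathcal B_r$.

Under (α), the average $R_h(\cdot,b)$ is $\varepsilon$-Lipschitz near $z$, which gives (β). Under (β), fix $z,z'\in B(z_0,r)$ and $b\in B(b_0,r)$. For small $h$, we have $\|\nabla_zR_h(\cdot,b)\|\le\varepsilon$ on the segment $[z,z']$. The mean value inequality and the limit $h\to0^+$ give (α).

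*Step 4: proof of (i) and (ii).* By (14) and the continuity of $F$, relation (12) says that for every $\varepsilon>0$, (α) holds for some $r$. By Step 3, this is equivalent to

$$\lim_{(z,b)\to(z_0,b_0),\ h\to0^+}\frac{F(z+h\dot z,b+hu)-F(z,b)}h=\sigma.\tag{15}$$

Condition (15) implies the right side of (13), which proves (i).

Next apply Step 3 to all $u$, with $\sigma=\dot y=0$ and $\varepsilon$ proportional to $\|u\|$. It shows that property $\mathcal L$ holds if and only if $F$ is Lipschitz near $(z_0,b_0)$. In that case, replacing directions $(\dot z_n,u_n)\to(\dot z,u)$ by their limit changes the difference quotients of $F$ by a null sequence. So the right side of (13) implies (15), which proves (ii).

*Step 5: proof of (iii).* Choose a finite $\frac14$-net $u_1,\dots,u_k$ of the unit sphere of $Z$. Apply (13) to each $u_i$, and use that $F$ is continuous and is nonexpansive in $z$. We obtain $c',r>0$ with the following property: for $(z,b)\in\mathcal B_r$, $0<h\le r$ and each $i$, there is $u'$ with

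$$\|u'-u_i\|\le\tfrac14,\qquad\|F(z,b+hu')-F(z,b)\|\le c'h.$$

We may assume that $F$ is continuous on $\mathcal B_r$.

Let $z\in B(z_0,r)$ and $b,b'\in B(b_0,r/4)$, and put $b^0:=b$. Given $b^j\ne b'$, take $h:=\|b'-b^j\|$ and $u_i$ within $\frac14$ of $(b'-b^j)/h$. Set $b^{j+1}:=b^j+hu'$. Then $\|b'-b^{j+1}\|\le\frac12\|b'-b^j\|$, so the iterates stay in $B(b_0,r)$ and reach or converge to $b'$. Summing the increments gives

$$\|F(z,b')-F(z,b)\|\le2c'\|b'-b\|.$$

Thus $F$ is Lipschitz near $(z_0,b_0)$, and property $\mathcal L$ follows from Step 4. $\square$

**Example 5.1** In Example 4.1, take $\lambda_0=(1,1)$ and $y_0=\omega(b_0)a+b_0k$. Points of the graph near $\zeta_0$ have $y=\omega(b)a+pk$, with either $\langle\lambda,k\rangle<0$ and $p=b$, or $\langle\lambda,k\rangle=0$ and $p\le b$. At these points,

$$\mu(\lambda,b;u)=-u\langle\lambda,\omega'(b)a+k\rangle,$$

so property $\mathcal L$ holds. Varying $\lambda$ and $p$ separately shows that (12) is equivalent to $\dot y=u(\omega'(b_0)a+k)$ and $\langle\sigma,k\rangle=0$. By Theorem 5.2, these equations describe $C\widetilde\Upsilon(\zeta_0)$. The component $uk$ in $\operatorname{Ker}T$ is obtained from the dependence of the multiplier on the weight.

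## 6 Conclusions

For an admissible family of scalarizations, Theorem 4.1 determines the circatangent derivative of the optimal value map at every nonzero right-hand side satisfying Slater's condition. The formula needs none of the three regularity hypotheses of [5, Theorem 4.2], and that theorem follows from it. The derivative of the dual map can be eliminated in the situations of Corollary 4.3 and Theorem 5.1(ii). In the setting of Theorem 5.2(ii), the joint derivative in the weight and the right-hand side is determined by comparing multipliers at equal right-hand sides.

Three cases remain open. If $\dim W=\infty$ and some direction is unstable, the regularity criterion has been proved only to be sufficient. The union over all strictly positive functionals has been treated only for upper images with interior points. Finally, the reciprocity formula has been proved only for Hilbert objective spaces.
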